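# Polynomial-time convergence of annealed differential evolution with a constant scale factor on convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a variant of differential evolution (DE) in which the base vector is the target vector and trial points are accepted by the Metropolis rule with geometric cooling. The scale factor $F$ is constant and no noise is added, so only finitely many moves are available at each iteration. Let the objective be a continuous convex function on a convex body in $\mathbb R^d$, with values in an interval of length $\Delta$. We prove that a uniformly initialized population reaches accuracy $\varepsilon$, with probability at least $1-\delta$, after a number of evaluations polynomial in $d$, $\log(\Delta/\varepsilon)$ and $1/\delta$. This holds for $F=d^{-3/2}/2$, crossover probability at least $1-1/(2d)$, a suitable cooling schedule, and a population of size proportional to $d+\log\log(\Delta/\varepsilon)+\log(1/\delta)$. No smoothness, strict convexity or bound on the conditioning is needed. In fixed dimension, any fixed $F\in(0,1/2]$ and any fixed positive crossover probability may be used. The exponents are large, and the classical greedy DE is not covered.

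**Keywords** Differential evolution · Convergence · Convex optimization · Simulated annealing

## 1 Introduction

Differential evolution (DE), introduced in [22], is a population method for the problem

$$f^*=\min_{x\in D} f(x).$$

In this paper $D\subset\mathbb R^d$ is a convex body, i.e., a compact convex set with nonempty interior, such as a box. The characteristic step of DE adds to a member of the population a fixed multiple $F$ of the difference of two other members. Its success is usually explained by saying that these differences take on the size and shape of the level sets of $f$. This explanation has been hard to turn into a theorem (see the survey [18]).

Locatelli and Vasile [14] showed that basic DE can fail on strictly convex functions: all of its finitely many moves may be rejected, or the population may become trapped in a hyperplane. They also pointed out that a convergence proof based on an added random perturbation says nothing about DE, because it never uses the difference step. Their remedy for smooth functions is to impose angle and distance conditions on the population. These have to be restored by a separate procedure, and no rate is obtained. The question left open is whether difference steps alone can solve convex problems, and how fast.

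We answer it for Algorithm 1, where $\circ$ is the componentwise product.

```
Set F ∈ (0,1/2], C_R ∈ (0,1], integers N, K, τ, and 0 < β_1 < ... < β_K;
Draw x_1, ..., x_N independently and uniformly from D;
for k = 1, ..., K do
    repeat τ times
        Draw distinct indices i, b, c uniformly from {1, ..., N};
        Draw e ∈ {0,1}^d with independent entries, each equal to 1 with probability C_R;
        Set z = x_i + F e∘(x_b − x_c);
        if z ∈ D then
            Replace x_i by z with probability min{1, exp(−β_k (f(z) − f(x_i)))}
        end
    end
end
```
Algorithm 1: Annealed DE with a constant scale factor

Members are updated one at a time in random order. Apart from this, there are two differences from basic DE. The base vector is the target itself, a choice that also appears in the convergence proofs of [14], and selection follows the Metropolis rule. For $C_R=1$, each stage is a random-scan version of ter Braak's DE Markov chain [3] with its random perturbation removed. Our contribution is the analysis of this scheme.

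The main result is Theorem 3.2. For $F=d^{-3/2}/2$, $C_R\ge 1-1/(2d)$, and a suitable population size and schedule, Algorithm 1 minimizes every continuous convex function to accuracy $\varepsilon$, with any fixed success probability below one. The number of evaluations is polynomial in $d$ and $\log(\Delta/\varepsilon)$, where $\Delta\ge\max_D f-f^*$. The parameters depend on $f$ and $D$ only through $d$ and $\Delta$. Thus the population does supply the step lengths and the metric, even when the level sets are extremely elongated or have corners. We are not aware of a published bound of this kind for a DE scheme.

The result has clear limits. It assumes exact real arithmetic, its exponents and constants are far too large to guide practice, and it says nothing about greedy selection.

Section 2 proves a variance inequality for the difference moves. Section 3 derives from it convergence at a fixed temperature, and then convergence to the minimum value.

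## 2 Mixing results for the difference moves

Most convergence theorems for DE assume, or arrange through an extra operator, that a neighborhood of the minimizer can be reached with sufficient probability from any population [6,7,13]. Hitting-time bounds in terms of conditional success probabilities are given in [17]. For the related ensemble samplers there are scaling results on Gaussian targets [5] and geometric ergodicity results for gradient-based dynamics [23]. Simulated annealing solves convex problems in polynomial time when it is driven by hit-and-run with an explicitly estimated covariance matrix [9].

The analysis behind [9] uses the overlap between the transition laws from nearby points. For Algorithm 1 these laws have finite, and in general disjoint, supports. Moreover, a member near a corner may have no admissible move at all. Both problems have to be solved by the motion of the other members.

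Let $\mu$ be a log-concave probability density on $\mathbb R^d$. For a population $X=(x_1,\dots,x_N)$ put $\Pi(X)=\prod_i\mu(x_i)$. For $a>0$ and distinct $i,b,c$, let $T^a_{ibc}$ be the map that replaces $x_i$ by $x_i+a(x_b-x_c)$. It preserves Lebesgue measure, and its inverse is $T^a_{icb}$. Define

$$\mathcal E_a(g)=\sum_{i,b,c}\int|g(T^a_{ibc}X)-g(X)|^2\min\{\Pi(X),\Pi(T^a_{ibc}X)\}\,dX .$$

These definitions are invariant under affine changes of variables in $\mathbb R^d$. We may therefore take $\mu$ to be *isotropic*, i.e., with mean zero and identity covariance.

All functions are measurable, and $C$ denotes a large absolute constant that may change from line to line. We write

$$\Lambda=\begin{cases}C&\text{if }F\le d^{-3/2},\\ (2d)^{Cd}&\text{otherwise.}\end{cases}\tag{1}$$

The aim of this section is the following weak Poincaré inequality, in the sense of [20].

**Theorem 2.1** *Let $\mu$ be a log-concave density on $\mathbb R^d$, let $F,\eta\in(0,1/2]$, and let $N\ge\Lambda\,(d+\log\frac1{F\eta})$. Then every function $g$ with $|g|\le1$ satisfies*

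$$\operatorname{Var}_\Pi(g)\le\Big(\frac N{F\eta}\Big)^{C}\mathcal E_F(g)+\eta .$$

We use four known facts.

**P1** If $\mu$ is an isotropic log-concave density on $\mathbb R^n$, then $\mu(v)\ge e^{-Cn}\max\{1,\sup\mu\}$ for $|v|\le1/9$, and its marginal along any unit vector has density at most 1 [15, Lemma 5.5 and Theorem 5.14].

**P2** Marginals and convolutions of log-concave functions are log-concave [19].

**P3** If $\mu$ is a log-concave density with covariance $\Sigma$, then $\operatorname{Var}_\mu(h)\le C\operatorname{tr}(\Sigma)\int|\nabla h|^2\mu$ for every Lipschitz function $h$ [1,10].

**P4** $\operatorname{Var}_\Pi(g)\le\sum_i\mathbb E\operatorname{Var}_i(g)$, where $\operatorname{Var}_i$ is the variance in $x_i$ with the other members fixed (the Efron–Stein inequality [2, Theorem 3.1]).

Two elementary consequences will each be needed more than once.

**Lemma 2.1** *Let $\mu$ be a log-concave density on $\mathbb R^n$ with covariance $\Sigma\succeq\sigma^2I$, and let $0<r\le\sigma/18$. There is a log-concave function $\mu_r$ such that, for an absolute constant $C_0\ge1$,*

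$$\mu_r(x)\le\inf_{|w|\le r}\mu(x+w),\qquad \int\mu_r\ge e^{-C_0nr/\sigma},\qquad\int\sup_{|w|\le r}\mu(x+w)\,dx\le\frac1{\int\mu_r}.$$

*The density proportional to $\mu_r$ has the same mean as $\mu$ and covariance at most $\Sigma$.*

*Proof* After an affine change of variables it suffices to treat isotropic $\mu$ and $\sigma=1$. Put $s=9r$ and $\mu_r(x)=e^{-Cns}\mu(x/(1-s))$, with $C$ as in P1. For $|w|\le r$, log-concavity and P1 give

$$\mu(x+w)\ge\mu\big(x/(1-s)\big)^{1-s}\mu(w/s)^s\ge\mu_r(x).$$

Also $\int\mu_r=e^{-Cns}(1-s)^n$, which gives the second inequality. Apply the first one at the point $(1-s)(x+w)$ with displacement $-(1-s)w$. This yields $e^{-Cns}\mu(x+w)\le\mu((1-s)x)$, and the third inequality follows by integration. The last statement is immediate from the definition. ∎

**Lemma 2.2** *Let $\omega$ be a positive multiple of a log-concave density on $\mathbb R^d$ whose covariance has trace at most $\kappa$. Let $u_1,\dots,u_d$ be the columns of a matrix with smallest singular value at least $s>0$, and let $Q=\{\sum_kt_ku_k:t\in[0,1]^d\}$. For a bounded function $h$ put $V(w,w')=\int|h(x+w)-h(x+w')|^2\omega(x)\,dx$. Then*

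$$\min_{\lambda\in\mathbb R}\int|h-\lambda|^2\omega\le2\sup_{w\in Q}V(w,0)+\frac{C\kappa}{s^2}\sum_{k=1}^d\ \sup_{w,\,w+u_k\in Q}V(w+u_k,w).$$

*Proof* Let $\bar h(x)$ be the average of $h$ over $x+Q$. By Jensen's inequality, $\int|h-\bar h|^2\omega\le\sup_{w\in Q}V(w,0)$. The function $\bar h$ is Lipschitz. Almost everywhere, $\langle\nabla\bar h(x),u_k\rangle$ is the average of $h(x+w+u_k)-h(x+w)$ over the face $t_k=0$ of $Q$. Since $|\nabla\bar h|^2\le s^{-2}\sum_k\langle\nabla\bar h,u_k\rangle^2$, it remains to apply P3 to $\bar h$. ∎

The central step concerns a very small scale factor $\gamma$. A function can oscillate rapidly in $x_1$ and still be almost unchanged by the finitely many moves of $x_1$. We show that the moves of the other members destroy such a resonance. The idea comes from the proofs of relative property (T) by Burger [4] and Shalom [21] (see also [12]). In particular, the level $L$ below plays the role of Shalom's valuation on a polynomial ring. The connection between property (T) and chains that add one coordinate to another is due to Lubotzky and Pak [16].

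**Lemma 2.3** *Let $\mu$ be a log-concave density on $\mathbb R^d$, and let $\Pi$ and $\mathcal E_\gamma$ refer to a population of $n\ge d+8$ members. For all $\gamma\in(0,1)$ and $|g|\le1$,*

$$\operatorname{Var}_\Pi(g)\le Cn^6\gamma^{-3}\mathcal E_\gamma(g)+Cn^5\gamma^{1/5}.$$

*Proof* Take $\mu$ isotropic. We may assume that $n^5\gamma^{1/5}$ is smaller than any given absolute constant, since otherwise the claim is trivial. Put

$$R=n\gamma^{-1/10},\qquad r=4R\sqrt\gamma,\qquad\rho=C_0dr\le Cn^2\gamma^{2/5}.$$

Then $r\le1/18$ and $\int\mu_r\ge1-\rho$.

*Step 1: multiples of $\gamma$.* Let $J$ be the least integer with $4^J\gamma\ge1$, and let $G=\{2^l\gamma:0\le l\le J\}$. The elements of $G$ are at most $2\sqrt\gamma$. For an integer $k\ge1$ we have $T^{k\gamma}_{ibc}=(T^\gamma_{ibc})^k$. The intermediate populations lie on a segment, along which the log-concave function $\Pi$ is smallest at an endpoint. Hence the Cauchy–Schwarz inequality gives $\mathcal E_{k\gamma}\le k^2\mathcal E_\gamma$, and

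$$\mathcal E_G:=\sum_{a\in G}\mathcal E_a(g)\le6\gamma^{-1}\mathcal E_\gamma(g).\tag{2}$$

*Step 2: good populations.* Write $y=(x_2,\dots,x_n)$, with density $\Pi'(y)=\prod_{j\ge2}\mu(x_j)$. Call $y$ *good* if

- $|x_j|\le R$ and $\mu_r(x_j)\ge\frac9{10}\mu(x_j)$ for all $j\ge2$;
- the matrix with columns $x_{k+1}-x_{d+2}$, $k=1,\dots,d$, has smallest singular value at least $s_0=\gamma^{1/5}n^{-2}$.

By Markov's inequality, the first condition fails with probability at most $nd/R^2+10n\rho$. If the second fails, some column is within distance $\sqrt d\,s_0$ of the span of the others. For column $k$, condition on all members except $x_{k+1}$. By P1 this event has probability at most $2\sqrt d\,s_0$. Therefore

$$\Pi'(\text{not good})\le Cn^3\gamma^{1/5}.\tag{3}$$

*Step 3: Fourier transform.* Put $\psi(x,y)=g(x,y)\sqrt{\mu(x)}$, and let $\hat\psi(\xi,y)$ be its unitary Fourier transform in $x$. Define

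$$A(w,y)=\int|g(x+w,y)-g(x,y)|^2\min\{\mu(x),\mu(x+w)\}\,dx,$$

$$B(w,y)=\int|\psi(x+w,y)-\psi(x,y)|^2dx=\int|\hat\psi(\xi,y)|^2\,|e^{\mathrm i\langle\xi,w\rangle}-1|^2d\xi .$$

Since $|g|\le1$, the square roots of the two integrands in $x$ differ by at most $|\sqrt{\mu(x+w)}-\sqrt{\mu(x)}|$. For $|w|\le r$, the square of this quantity has integral at most $2-2\int\mu_r\le2\rho$. Thus

$$B\le2A+4\rho\quad\text{and}\quad A\le2B+4\rho\qquad\text{for }|w|\le r.\tag{4}$$

Let $m$ be the measure $|\hat\psi(\xi,y)|^2\,\Pi'(y)\,d\xi\,dy$. Its $y$-marginal is at most $\Pi'$.

*Step 4: witnesses.* A *witness* of length $k\ge1$ for $(\xi,y)$ is a tuple $(a_1,\dots,a_k;b,c)$, with $a_l\in G$ and distinct $b,c\ge2$, such that

$$\cos\big(a_1\cdots a_k\langle\xi,x_b-x_c\rangle\big)\le0 .$$

Fix an ordering of all tuples in which shorter ones come first. Let $L(\xi,y)$ be the length of the first witness, with $L=\infty$ if there is none. We claim that

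$$L(\xi,y)=\infty\quad\Longrightarrow\quad\gamma|\langle\xi,x_b-x_c\rangle|<\pi/2\quad\text{for all }b,c\ge2.\tag{5}$$

Suppose that $\theta=\gamma|\langle\xi,x_b-x_c\rangle|\ge\pi/2$, and let $k\ge1$ be the least integer with $\gamma^{k-1}\theta\le\pi$. If $k=1$, then $(\gamma;b,c)$ is a witness. Otherwise $\gamma^{k-1}\theta>\pi\gamma\ge\pi4^{-J}$, so $2^l\gamma^{k-1}\theta\in[\pi/2,\pi]$ for some $0\le l\le2J$. As $k\ge2$, the number $2^l\gamma^k$ is a product of $k$ elements of $G$, and again there is a witness. This proves (5).

If $y$ is good and $(a;b,c)$ is a witness, then $w=a(x_b-x_c)$ satisfies $|w|\le r$ and $|e^{\mathrm i\langle\xi,w\rangle}-1|^2\ge2$. Summing (4) over $a,b,c$ gives

$$m(\text{good},\,L=1)\le\mathcal E_G+2(J+1)n^2\rho.\tag{6}$$

*Step 5: many moves lower the level.* Fix $\xi$, and let $y$ have first witness $(a_1,\dots,a_k;b,c)$ with $k\ge2$. For each of the $n-3\ge6$ indices $j\notin\{1,b,c\}$ put

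$$\alpha=a_1\cdots a_{k-1}\langle\xi,x_j-x_b\rangle,\qquad\alpha'=a_1\cdots a_k\langle\xi,x_b-x_c\rangle .$$

There is no witness of length $k-1$, so $\cos\alpha>0$. Hence

$$\cos(\alpha+\alpha')+\cos(\alpha-\alpha')=2\cos\alpha\cos\alpha'\le0 .$$

It follows that one of the two moves $x_j\mapsto x_j\pm a_k(x_b-x_c)$ turns $(a_1,\dots,a_{k-1};j,b)$ into a witness. Choose such a move, with the plus sign if both work, and call the result $\sigma_jy$. Then $L(\xi,\sigma_jy)<k$.

Each $y'$ equals $\sigma_jy$ for at most four pairs $(j,y)$. Indeed, $y$ and $y'$ have the same witnesses not involving $j$. The first witness of $y'$ is shorter than every witness of $y$, so it involves $j$. This leaves two choices of $j$. Given $j$, the first witness of $y$ must be the first witness of $y'$ that does not involve $j$. This determines the move up to its sign.

If $y$ is good, the move has length at most $r$, so $\Pi'(y)\le\frac{10}9\min\{\Pi'(y),\Pi'(\sigma_jy)\}$. Multiply this inequality by

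$$|\hat\psi(\xi,y)|^2\le\tfrac{10}9|\hat\psi(\xi,\sigma_jy)|^2+10\,|\hat\psi(\xi,\sigma_jy)-\hat\psi(\xi,y)|^2,$$

sum over $j$, and integrate over the set where $y$ is good and $2\le L<\infty$. Let $I$ be the $m$-measure of this set. Each $\sigma_j$ coincides piecewise with the volume-preserving maps $T^a_{jbc}$, $a\in G$. We use the bound of four preimages for the first term on the right, and Plancherel's theorem for the second. This gives

$$6I\le\tfrac{400}{81}\,m(L<\infty)+\tfrac{100}9\,\mathcal E_G\le5\big[I+m(\text{good},L=1)+\Pi'(\text{not good})\big]+12\,\mathcal E_G .$$

Since $I\le1$, we may subtract $5I$. Using (2), (3), (6) and $J+1\le C\gamma^{-1/5}$, we obtain

$$m(\text{good},\,L<\infty)\le C\gamma^{-1}\mathcal E_\gamma(g)+Cn^4\gamma^{1/5}.\tag{7}$$

*Step 6: conclusion.* Fix a good $y$ and put $H(y)=\int_{L<\infty}|\hat\psi(\xi,y)|^2d\xi$. Let $u_k=\gamma(x_{k+1}-x_{d+2})$, and let $Q$ be as in Lemma 2.2. Every $w\in Q$ has $|w|\le2dR\gamma\le r$. If $L(\xi,y)=\infty$, then (5) gives

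$$|e^{\mathrm i\langle\xi,w\rangle}-1|^2\le d\sum_k\langle\xi,u_k\rangle^2\le2d\sum_k|e^{\mathrm i\langle\xi,u_k\rangle}-1|^2 .$$

Hence $B(w,y)\le4H(y)+2d\sum_kB(u_k,y)$, and by (4),

$$A(w,y)\le8H(y)+8d\sum_kA(u_k,y)+Cd^2\rho\qquad(w\in Q).$$

Apply Lemma 2.2 to $h=g(\cdot,y)$ and $\omega=\mu_r$, with $\kappa=d$ and $s=\gamma s_0$. By Lemma 2.1, $V(w,0)\le A(w,y)$ and $V(w+u_k,w)\le A(u_k,y)$. Passing from $\mu_r$ to $\mu$ costs at most $4\rho$. Therefore

$$\operatorname{Var}_1(g)(y)\le16H(y)+Cn^5\gamma^{-12/5}\sum_kA(u_k,y)+Cd^2\rho .$$

Integrate over good $y$ using (7), and use (3) for the remaining $y$. This gives

$$\mathbb E\operatorname{Var}_1(g)\le Cn^5\gamma^{-3}\mathcal E_\gamma(g)+Cn^4\gamma^{1/5}.$$

The same bound holds for every member, and P4 completes the proof. ∎

The error in Lemma 2.3 is small only when $\gamma$ is small, whereas $F$ is fixed. We next show that members away from the boundary can simulate arbitrarily small scale factors.

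From now on $\mu$ is isotropic. Put

$$C_1=2e^6,\qquad R=\min\Big\{2\sqrt d,\ \frac1{18C_1F}\Big\},\qquad r=C_1FR\le\frac1{18}.$$

By P1 and its explicit form, $\mu_r$ is at least $e^{-Cd}$ on a centered ball of absolute radius contained in $\{|x|\le R\}$. Hence $\int_{|x|\le R}\mu_r\ge(2d)^{-Cd}$. If $F\le d^{-3/2}$ and $d\ge36C_1$, then $R=2\sqrt d$ and $r\le2C_1/d$. In this case Lemma 2.1 and Markov's inequality bound the same integral below by $\frac34e^{-2C_0C_1}$.

The integral is thus at least a number $p>0$, which is an absolute constant if $F\le d^{-3/2}$ and equals $(2d)^{-Cd}$ otherwise. Let $\omega$ be the multiple of $\mu_r1_{\{|x|\le R\}}$ with integral $p$, and let $\bar\omega=\omega/p$. Then $\bar\omega$ is a log-concave density, and

$$\omega(x)\le\mu(x+w)\qquad\text{for }|w|\le r.\tag{8}$$

For distinct $b,c$, let $X'$ denote $X$ with $x_b,x_c$ replaced by $x_b',x_c'$, and put

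$$\mathcal R_{bc}(g)=\int|g(X')-g(X)|^2\,\omega(x_b)\omega(x_c)\bar\omega(x_b')\bar\omega(x_c')\prod_{l\ne b,c}\mu(x_l)\,dX\,dx_b'\,dx_c' .$$

**Lemma 2.4** *If $pN\ge4(d+8)$, then for all $\zeta\in(0,1/2]$ and $|g|\le1$,*

$$\mathcal R_{bc}(g)\le\Big(\frac N{F\zeta}\Big)^C\mathcal E_F(g)+\zeta+4e^{-pN/16}.$$

*Proof* For any four distinct indices $i,j,u,v$, direct computation gives the commutator identity

$$T^{a^2}_{iuv}=T^a_{juv}\,T^a_{ivj}\,T^a_{jvu}\,T^a_{ijv},$$

where the rightmost map acts first. Let $\gamma=F^{2^k}$. By induction, $T^\gamma_{iuv}$ is a product of $4^k$ maps with factor $F$ that involve only these four members. Let $W_t$ be the composition of the first $t$ of them.

Writing $t$ in base 4 shows that $W_t$ is also a product containing at most three maps with each factor $F^{2^l}$. Suppose that the four members start in the ball of radius $R$. Then $W_t$ displaces each of them by at most

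$$R\Big(\prod_{l\ge0}(1+2F^{2^l})^3-1\Big)\le R(e^{12F}-1)\le r .$$

By (8), the weight $\omega(x_i)\omega(x_j)\omega(x_u)\omega(x_v)\prod_{l\ne i,j,u,v}\mu(x_l)$ is therefore at most $\Pi(W_tX)$ for every $t$. The Cauchy–Schwarz inequality and preservation of volume give

$$\int|g(T^\gamma_{iuv}X)-g(X)|^2\,\omega(x_i)\omega(x_j)\omega(x_u)\omega(x_v)\prod_{l\ne i,j,u,v}\mu(x_l)\,dX\le16^k\mathcal E_F(g)\le\frac C\gamma\,\mathcal E_F(g).\tag{9}$$

The last inequality holds because $2^k\le\log_2(1/\gamma)$.

Now expand every factor $\mu$ in $\mathcal R_{bc}$ as $\omega+(\mu-\omega)$. The terms are indexed by the set $S\supseteq\{b,c\}$ of members that carry the weight $\omega$, and their total mass is at most 1. By the Chernoff bound, the terms with $|S|<d+8$ contribute at most $4e^{-pN/16}$.

In any other term, fix the members outside $S$. The remaining integral is at most $2p^{|S|}$ times the variance of $g$ under $\bar\omega^{\otimes S}$. Bound this variance by Lemma 2.3, applied to the density $\bar\omega$. Every such $S$ that contains $i,u,v$ also contains a fourth index $j$. Hence the resulting forms $\mathcal E_\gamma$, weighted and summed over $S$, are bounded by the sum of the left sides of (9) over $i,j,u,v$. We obtain

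$$\mathcal R_{bc}(g)\le CN^{10}\gamma^{-4}\mathcal E_F(g)+CN^5\gamma^{1/5}+4e^{-pN/16}.$$

Choose the least $k\ge0$ for which the middle term is at most $\zeta$. Then $\gamma\ge\min\{F,(\zeta/(CN^5))^{10}\}$, and the claim follows. ∎

Redrawing two members gives a third member, wherever it lies, a continuous distribution of moves. Let $q$ be the density of $F(v-v')$, where $v,v'$ are independent with density $\bar\omega$. Put

$$\Gamma(x,z)=\min\{\mu(x),\mu(z)\}\,q(z-x),\qquad\mathcal M(h)=\iint|h(x)-h(z)|^2\,\Gamma(x,z)\,dx\,dz .$$

The next lemma handles corners. As in the analysis of the speedy walk in [11], we first weight each point by its acceptance probability.

**Lemma 2.5** *For all $\theta\in(0,1/2]$ and all functions $h$ on $\mathbb R^d$ with $|h|\le1$,*

$$\operatorname{Var}_\mu(h)\le\Big(\frac d{pF\theta}\Big)^C\mathcal M(h)+\theta .$$

*Proof* Let $\nu(x)=\int\Gamma(x,z)\,dz$. We first show that every measurable set $E$ satisfies

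$$\nu(E)\ge p\,\mu(E)^2.\tag{10}$$

Let $U_s=\{\mu>s\}$. Let $\varphi$ be the density of $Fv$, which is supported in the ball $B_r$ of radius $r$. For any set $U$ of finite volume we have $\iint1_U(x)1_U(z)q(z-x)\,dx\,dz=\|1_U*\varphi\|_2^2$. Integrating over $0<s<\sup\mu$ and using the Cauchy–Schwarz inequality twice,

$$\nu(E)\ge\int\|1_{E\cap U_s}*\varphi\|_2^2\,ds\ge\int\frac{\operatorname{vol}(E\cap U_s)^2}{\operatorname{vol}(U_s+B_r)}\,ds\ge\frac{\mu(E)^2}{\int\operatorname{vol}(U_s+B_r)\,ds}.$$

The last denominator equals $\int\sup_{|w|\le r}\mu(x+w)\,dx$, which is at most $1/p$ by Lemma 2.1. This proves (10).

For $|\lambda|\le1$, apply (10) to the level sets of $|h-\lambda|^2\in[0,4]$ and use Jensen's inequality. This gives

$$\operatorname{Var}_\mu(h)^2\le\frac4p\min_\lambda\int|h-\lambda|^2\nu.\tag{11}$$

By (10), the mass of $\Gamma$ lies in $[p,1]$. By P2, its normalization $\bar\Gamma$ is a log-concave density on $\mathbb R^{2d}$. Its $x$-marginal is at most $\mu/p$, so it has second moment at most $d/p$.

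Moreover, $\bar\Gamma$ is at most $p^{-3}$ times the law of $(v_1,v_1+F(v_2-v_3))$, where the $v_i$ are independent with density $\mu$. For a unit vector $(a,a')\in\mathbb R^{2d}$ we have $\max\{|a+a'|,F|a'|\}\ge F/3$. By P1, the marginal of $\bar\Gamma$ along this vector thus has density at most $3/(Fp^3)$. A density on the line bounded by $M$ has variance at least $1/(12M^2)$. Hence the covariance of $\bar\Gamma$ is at least $\sigma^2I$, with $\sigma=Fp^3/11$.

For $0<t\le1/18$, let $\Omega=\bar\Gamma_{t\sigma}$ be given by Lemma 2.1, so that $\int\Omega\ge1-2C_0dt$. Apply Lemma 2.2 to the $x$-marginal of $\Omega$, with $\kappa=d/p$ and $Q=[0,t\sigma/\sqrt d]^d$. For $w\in Q$,

$$\iint|h(x+w)-h(z)|^2\,\Omega(x,z)\,dx\,dz\le\mathcal M(h)/p,$$

so $V(w,w')\le4\mathcal M(h)/p$ on $Q\times Q$. Passing from $\Omega$ to $\bar\Gamma\ge\Gamma$, we get

$$\min_\lambda\int|h-\lambda|^2\nu\le\Big(\frac d{pFt}\Big)^C\mathcal M(h)+8C_0dt .$$

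Take $t=p\theta^2/(32C_0d)$. Combining this bound with (11) and $\operatorname{Var}_\mu(h)\le\theta/2+\operatorname{Var}_\mu(h)^2/(2\theta)$ proves the lemma. ∎

*Proof of Theorem 2.1* Choose the constant in (1) so that $\Lambda p^2$ is large. In particular, $pN\ge4(d+8)$. Write $y=(x_2,\dots,x_N)$, with density $\Pi'$, and consider

$$\mathcal M_1=\int\mathcal M(g(\cdot,y))\,\Pi'(y)\,dy .$$

For distinct $b,c\ge2$, let $\mathcal M_{bc}$ be the same integral with $\mu(x_b)\mu(x_c)$ replaced by $\omega(x_b)\omega(x_c)$. Expand $\mu=\omega+(\mu-\omega)$ in $\Pi'$. The terms with fewer than two factors $\omega$ have mass at most $e^{-pN/16}$. Therefore

$$\mathcal M_1\le\sum_{b,c}\mathcal M_{bc}+4e^{-pN/16}.$$

In $\mathcal M_{bc}$ write $z=x_1+F(x_b'-x_c')$, where $x_b',x_c'$ have density $\bar\omega$. We can pass from $(x_1,y)$ to $(z,y)$ in three steps: replace $x_b,x_c$ by $x_b',x_c'$, apply $T^F_{1bc}$, and restore $x_b,x_c$.

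Bound $\min\{\mu(x_1),\mu(z)\}$ by $\mu(x_1)$ in the first step and by $\mu(z)$ in the third. Each of these steps then contributes at most $\mathcal R_{bc}(g)$. In the second step, integration over $x_b,x_c$ gives a factor $p^2$, and $p\bar\omega\le\mu$. Thus $\mathcal M_{bc}\le6\mathcal R_{bc}(g)+3\mathcal E_F(g)$. By Lemma 2.4,

$$\mathcal M_1\le\Big(\frac N{F\zeta}\Big)^C\mathcal E_F(g)+CN^2\big(\zeta+e^{-pN/16}\big).$$

The same bound holds for every member. Apply Lemma 2.5 with $\theta=\eta/(2N)$, and then P4. Since $d/p\le N$, there is an absolute constant $C_2$ with

$$\operatorname{Var}_\Pi(g)\le\frac\eta2+\Big(\frac N{F\eta}\Big)^{C_2}\Big[\Big(\frac N{F\zeta}\Big)^C\mathcal E_F(g)+\zeta+e^{-pN/16}\Big].$$

Take $\zeta=(F\eta/N)^{C_2+1}$. The assumption on $N$ gives both $pN\ge\Lambda p\log\frac1{F\eta}$ and $pN\ge\sqrt{\Lambda p^2N}$. Hence $e^{-pN/16}\le\zeta$ when $\Lambda p^2$ is large enough. The last two terms in the bracket then contribute at most $2F\eta/N\le\eta/2$. ∎

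## 3 Convergence results for annealed DE

Consider first one iteration of Algorithm 1 with the acceptance probability written as $\min\{1,\mu(z)/\mu(x_i)\}$, where $\mu$ is any log-concave density. Let $P$ be its Markov operator. The proposals are symmetric and preserve volume, so $P$ is self-adjoint on $L^2(\Pi)$ and leaves $\Pi$ invariant.

**Theorem 3.1** *Let $\mu,F,\eta,N$ be as in Theorem 2.1, and let $C_R\in(0,1]$. Suppose that the initial population has density $h$ with respect to $\Pi$, and that $\int h^2\,\Pi\le M$. After $\tau\ge C_R^{-d}(N/(F\eta))^C$ iterations, the law of the population is within total variation distance $2\sqrt M\,\eta^{1/4}$ of $\Pi$.*

*Proof* Keeping only the proposals with $e=(1,\dots,1)$ gives

$$\langle g,(I-P)g\rangle\ge\frac{C_R^d}{2N^3}\,\mathcal E_F(g).\tag{12}$$

We also need $I-P\preceq\frac32I$. Fix $i$, the other members and $e$. For $v\in\mathbb R^d$ put $v_b=v+Fe\circ x_b$, and regard $g$ as a function of $x_i$. Conditionally on these choices, the quadratic form of $I-P$ is

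$$\frac1{(N-1)(N-2)}\int\sum_{b<c}|g(v_b)-g(v_c)|^2\min\{\mu(v_b),\mu(v_c)\}\,dv,$$

where $b,c\ne i$. For any index set $S$ we have $\sum_{b<c\in S}|g(v_b)-g(v_c)|^2\le|S|\sum_{b\in S}g(v_b)^2$. Apply this to $S=\{b:\mu(v_b)>s\}$ and integrate over $s$. The form is then seen to be at most $\frac{N-1}{N-2}\int g^2\mu\le\frac32\int g^2\mu$, as required. Consequently

$$\operatorname{Var}_\Pi(g)-\operatorname{Var}_\Pi(Pg)=\langle g,(I-P)(I+P)g\rangle\ge\tfrac12\langle g,(I-P)g\rangle.\tag{13}$$

Let $|g|\le1$ and $V_t=\operatorname{Var}_\Pi(P^tg)$. Since $|P^tg|\le1$, Theorem 2.1, (12) and (13) give

$$V_{t+1}-\eta\le(1-1/\tau_0)(V_t-\eta),\qquad\tau_0=C_R^{-d}\Big(\frac N{F\eta}\Big)^C.$$

Hence $V_\tau\le2\eta$ for $\tau\ge\tau_0\log(1/\eta)$.

Now take $g=\min\{h,H\}/H$ with $H=\sqrt M\,\eta^{-1/4}$. Then $\|h-Hg\|_1\le M/H$, and

$$\tfrac12\|P^\tau h-1\|_1\le M/H+\tfrac12H\sqrt{2\eta}\le2\sqrt M\,\eta^{1/4}.\qquad∎$$

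The uniform initial population of DE is exactly the invariant law at infinite temperature. If the cooling is slow, each stage therefore provides a suitable start for the next. This part of the argument follows [9], and weak Poincaré inequalities have been combined with annealing in the same way in [8].

**Theorem 3.2** *Let $f$ be continuous and convex on a convex body $D\subset\mathbb R^d$, and let $\Delta\ge\max_Df-f^*$. Let $0<\varepsilon\le\Delta$, $\delta\in(0,1/2]$, $F\in(0,1/2]$ and $C_R\in(0,1]$, and put $\ell=1+\log(\Delta/\varepsilon)$. With sufficiently large absolute constants here and in (1), choose*

$$N\ge\Lambda\Big(d+\log\frac\ell{F\delta}\Big),\qquad\tau=\Big\lceil C_R^{-d}\Big(\frac{N\ell}{F\delta}\Big)^C\Big\rceil,\qquad\beta_k=\frac1{N\Delta}\Big(1+\frac1{2Nd}\Big)^{k-1}.$$

*Let $K$ be the first index with $\beta_K\ge\frac2\varepsilon\log(2^{d+1}N/\delta)$. Then Algorithm 1 makes at most $C_R^{-d}(N\ell/(F\delta))^{C'}$ function evaluations, where $C'$ is an absolute constant. With probability at least $1-\delta$, its final population satisfies*

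$$f(x_i)\le f^*+\varepsilon,\qquad i=1,\dots,N.$$

*In particular, for $F=d^{-3/2}/2$ and $C_R\ge1-1/(2d)$, one may take $N=O(d+\log(\ell/\delta))$, and the number of evaluations is polynomial in $d$, $\ell$ and $1/\delta$.*

*Proof* Assume that $f^*=0$ and that it is attained at the origin. Put $Z(\beta)=\int_De^{-\beta f}$ and $\beta_0=0$. Let $\mu^{(k)}=e^{-\beta_kf}1_D/Z(\beta_k)$, which is log-concave, and let $\Pi_k$ be the corresponding product density. Stage $k$ of Algorithm 1 is the chain of Theorem 3.1 for $\mu^{(k)}$, and the initial law is $\Pi_0$.

For $0<\lambda\le1$, convexity gives $\lambda D\subseteq D$ and $f(\lambda x)\le\lambda f(x)$. Hence

$$Z(\beta)\ge\lambda^d\int_De^{-\beta f(\lambda x)}dx\ge\lambda^dZ(\lambda\beta).\tag{14}$$

For $k\ge2$, inequality (14) and $Z(\beta_k)\le Z(\beta_{k-1})$ give

$$\int\Big(\frac{\Pi_{k-1}}{\Pi_k}\Big)^2\Pi_k=\Big(\frac{Z(\beta_k)Z(2\beta_{k-1}-\beta_k)}{Z(\beta_{k-1})^2}\Big)^N\le\Big(1-\frac1{2Nd}\Big)^{-Nd}\le2 .$$

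For $k=1$ the same integral is at most 3, because $\Pi_0/\Pi_1\le e^{N\beta_1\Delta}<3$.

By its definition, $K\le(N\ell/\delta)^C$. Put $\eta=(\delta/(8K))^4$, so that $\log(1/\eta)\le C\log(N\ell/\delta)$. Let $\Lambda_0$ be the value of (1) required in Theorem 2.1, and take $\Lambda\ge(C\Lambda_0)^2$, which is again of the form (1). Since $\log N\le\sqrt N$, our assumption on $N$ then implies the one in Theorem 2.1.

Theorem 3.1 now applies with $M=3$. If stage $k$ starts from $\Pi_{k-1}$, it ends within total variation distance $4\eta^{1/4}=\delta/(2K)$ of $\Pi_k$. Markov kernels do not increase this distance. By induction, the law of the final population is within $\delta/2$ of $\Pi_K$.

Finally, by (14),

$$\mu^{(K)}(f>\varepsilon)\le e^{-\beta_K\varepsilon/2}\,\frac{Z(\beta_K/2)}{Z(\beta_K)}\le2^de^{-\beta_K\varepsilon/2}\le\frac\delta{2N}.$$

A union bound over the members proves the accuracy claim. The number of evaluations is at most $N+K\tau$. For the last statement, note that $\Lambda$ is then an absolute constant and $C_R^{-d}\le2$. ∎

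If $d$, $F$, $C_R$ and $\delta$ are fixed, Theorem 3.2 gives a population of size $O(1+\log\ell)$ and a number of evaluations polynomial in $\ell$. This covers the common setting $F=0.5$, $C_R=0.9$, although the bound is then not polynomial in $d$.

*Remark 3.1* For $C_R=1$, the population must grow at least linearly with $d$. If $N\le d$, the moves preserve its affine hull, which almost surely misses a given point. If $N=d+1$, they preserve the volume of the simplex that it spans. In neither case can all members approach a unique minimizer.

*Remark 3.2* The random initialization is essential to the proof. From a fixed population only countably many populations can be reached, so Theorem 3.1 has no analogue for a deterministic start. All the continuous randomness in the positions comes from the initial sample, and the invertible difference moves redistribute it as the temperature falls.

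## 4 Conclusions

Finitely many difference moves with a constant scale factor are enough to solve convex problems in polynomial time. We have proved this when the target is used as base vector, selection follows the Metropolis rule with slow cooling, $F$ is of order $d^{-3/2}$, $C_R$ is close to one, and the population is as large as Theorem 3.2 requires. The algorithm uses neither the perturbation of [3] nor the geometric safeguards of [14]. The proof rests on the difference steps themselves: their commutators produce shorter steps, and the moves of one member remove the resonances left by the moves of another.

It remains open whether the dependence on $\log(\Delta/\varepsilon)$ can be made linear, and whether a similar bound holds with greedy selection.
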